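# Root Cause Analysis by Score Ordering with a Single Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Root Cause Analysis (RCA) asks which causal mechanism was at fault when a system produced an anomaly. Orchard et al. give a guarantee for this task that needs one anomalous sample and no knowledge of the edges of the causal graph. In a polytree with $n$ nodes and maximum in-degree $d_{\max}$, subject to score typicality, they reject the hypothesis that the root cause lies outside the $k$ highest-scoring variables at level $n\,d_{\max}e^{-\Delta_k}$. Here $\Delta_k$ is the gap between the first and the $(k+1)$-th score. We give a short, self-contained proof that compares every variable directly with the root cause. It deletes one edge, takes one union bound, and improves the constant $n\,d_{\max}$ to the optimal $n-1$. We also show that typicality must be understood for ancestor–descendant pairs, as in the original proof, since the theorem is false if it is assumed only between each node and its parents.

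## 1 Introduction

A single fault can make many variables anomalous at once, and repairing it requires knowing where it started. Janzing et al. [2] and Budhathoki et al. [3] study this problem for a known causal model using information-theoretic (IT) anomaly scores. Already in [2, Lemma 3] it is shown that, on average over a tail event, a weak anomaly is seldom accompanied by a much stronger one.

When the graph is unknown, a natural approach is to rank the variables by their marginal scores. Li et al. [4] compare the squared $z$-score of the root cause with those of its descendants in linear models. They find that the ranking can fail in general graphs, but is reliable in polytrees for large perturbations. Ebtekar et al. [5] bound every marginal score by the conditional score of the root cause, with scores defined through algorithmic information. Orchard et al. [1] give a non-parametric guarantee for the ranking, which they call SCORE ORDERING. Later work uses the same principle to falsify causal graphs [6], and describes latency models in which marginal rankings mislead [7].

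We know of no proof of the guarantee other than the original one [1, Section 3.4 and Appendix C]. That proof starts at the highest-scoring variable and looks back along a causal path for an ancestor with a much lower score. It distinguishes cases by the ranks of the intermediate nodes, collapses the path to an edge, and applies a bivariate lemma. It then takes one union bound along the path and a second over the incoming paths. Both ends of the collapsed path depend on the sample.

### 1.1 Our contributions

The root cause is unknown, but it does not depend on the sample. We therefore use it as the reference for every comparison. This removes the search for an ancestor, the case distinction on ranks and the second union bound. The in-degree never appears.

Section 2 fixes notation. Sections 3.1 and 3.2 state and prove the theorem, using no lemma from [1] and no continuity assumption. The remaining sections are not needed for that proof. Section 3.3 shows that the constant is optimal and that two broader readings of the theorem are false. Section 3.4 relaxes the polytree assumption and gives a class of faults for which typicality can be dropped.

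## 2 Preliminaries

We use the model of [1]. The variables $X_1,\dots,X_n$, with $n\ge2$, form a causal Bayesian network [9] in which $X_j$ has parents $PA_j$. One mechanism, at the *root cause* $r$, is replaced by an arbitrary new one. The normal and anomalous distributions are

$$
P=\prod_{j}P(X_j\mid PA_j),\qquad \tilde P=\tilde P(X_r\mid PA_r)\prod_{j\ne r}P(X_j\mid PA_j). \tag{1}
$$

We observe one sample from $\tilde P$. The graph is a *polytree* if it becomes a tree when edge directions are ignored. A node does not count as its own ancestor or descendant.

### 2.1 Anomaly scores

Each variable has a real-valued feature map $\tau_i$. Its marginal and conditional IT scores [2] are

$$
\begin{aligned}
S(x_i)&:=-\log P\big(\tau_i(X_i)\ge\tau_i(x_i)\big),\\
S(x_i\mid z)&:=-\log P\big(\tau_i(X_i)\ge\tau_i(x_i)\mid Z=z\big).
\end{aligned}\tag{2}
$$

Scores are non-negative and are always computed under $P$. Two conventions matter only if the fault produces values in a $P$-null set: conditional distributions are those obtained by composing the mechanisms, as in Eq. 5 below, and $\infty-\infty:=0$.

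The only property of scores we need is the validity of $p$-values. If a variable is drawn from the marginal or conditional distribution that defines its score, then

$$
\Pr(\text{score}\ge t)\le e^{-t}. \tag{3}
$$

Indeed, the set of feature values with score at least $t$, if non-empty, is an increasing union of half-lines $[u,\infty)$ with $u$ in the set. Each of these has probability at most $e^{-t}$ by Eq. 2.

## 3 Root cause analysis when every score is compared with the root cause

### 3.1 Anomalies in ancestor and descendant pairs

**Definition 1 (Score typicality [1]).** A pair $(x_a,x_i)$ is *typical* if

$$
S(x_i\mid x_a)\ge|S(x_i)-S(x_a)|_+,
$$

where $|u|_+=\max(u,0)$. We call a sample *typical* if this holds whenever $a$ is an ancestor of $i$.

This is the hypothesis of the original proof, which applies bivariate typicality to a node and an ancestor that can lie anywhere upstream. A second form of typicality, between a node and all its parents, is also defined in [1]. Assuming it in addition does no harm. Assuming it alone makes the theorem false (Section 3.3).

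### 3.2 Shortlist of root causes in polytrees

Let $\pi$ sort the marginal scores in decreasing order, with ties broken by any rule. For $1\le k<n$ put

$$
\Delta_k:=S(X_{\pi(1)})-S(X_{\pi(k+1)}).
$$

The hypothesis $H_0^{\text{top-}k}$ says that the mechanisms at $\pi(1),\dots,\pi(k)$ are normal, that is, $r$ is not among these nodes. To reject it at level $c\,e^{-\Delta_k}$, subject to typicality, means the following. For every $\alpha\in(0,1)$, the probability that the sample is typical, the hypothesis is true and $c\,e^{-\Delta_k}\le\alpha$ is at most $\alpha$.

We treat all $k$ at once through the *deficit* of the root cause,

$$
D:=\max_i S(X_i)-S(X_r).
$$

**Theorem 1 (The root cause has nearly the highest score).** *In a polytree, for every $t>0$,*

$$
\tilde P(D\ge t\text{ and the sample is typical})\le(n-1)\,e^{-t}. \tag{4}
$$

*Consequently, subject to score typicality, $H_0^{\text{top-}k}$ can be rejected at level*

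$$
(n-1)\,e^{-\Delta_k}\le n\,d_{\max}\,e^{-\Delta_k},
$$

*even if $k$ is chosen after seeing the sample.*

*Proof.* For $i\ne r$, let $T_i:=S(X_i\mid X_r)$ if $i$ is a descendant of $r$, and $T_i:=S(X_i)$ otherwise. We first check that the fault does not change the distribution that defines $T_i$.

If $i$ is not a descendant, the distribution of $X_i$ is determined by the mechanisms of $i$ and its ancestors, none of which is $r$. If $i$ is a descendant, delete the first edge of the path from $r$ to $i$. The tree splits into parts $A\ni r$ and $B\ni i$, joined only by that edge, so

$$
P=\underbrace{\prod_{j\in A}P(X_j\mid PA_j)}_{P(X_A)}\;\underbrace{\prod_{j\in B}P(X_j\mid PA_j)}_{P(X_B\mid X_r)}. \tag{5}
$$

The fault alters only the first product, hence $\tilde P(X_i\mid X_r)=P(X_i\mid X_r)$. In both cases Eq. 3 gives $\tilde P(T_i\ge t)\le e^{-t}$.

On a typical sample, $T_i\ge S(X_i)-S(X_r)$ for every $i\neq r$. For descendants this is Definition 1, and for the others it holds because $S(X_r)\ge0$. Thus $D\ge t$ forces $T_i\ge t$ for one of the $n-1$ indices $i\ne r$, and the union bound gives Eq. 4.

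Finally, $H_0^{\text{top-}k}$ implies $S(X_r)\le S(X_{\pi(k+1)})$, so $\Delta_k\le D$. Taking $t=\log((n-1)/\alpha)$ gives the stated level. ∎

The invariance in Eq. 5 is the familiar fact that conditioning and intervening agree in the absence of confounding [9]. Typicality is really needed for one pair only, namely $(x_r,x_{\pi(1)})$, and only when $\pi(1)$ descends from $r$.

The proof also supplies an explicit $p$-value. Put $p_r:=\min\{1,(n-1)e^{-\max_{i\ne r}T_i}\}$, and define $p_j$ likewise with $j$ in the role of $r$. Let $p$ be the largest $p_j$ over the nodes $j$ outside the top $k$. Under $H_0^{\text{top-}k}$ we have $p\ge p_r$, and $\tilde P(p_r\le\alpha)\le\alpha$ without any typicality assumption. On typical samples, $p\le(n-1)e^{-\Delta_k}$.

For SCORE ORDERING, the consequence is that the shortlist

$$
L:=\Big\{j:\ \max_iS(x_i)-S(x_j)<\log\frac{n-1}{\alpha}\Big\}
$$

satisfies $\tilde P(r\notin L\text{ and the sample is typical})\le\alpha$. It is contained in the shortlist of [1], and computing it requires no bound on the in-degree.

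### 3.3 Limitations of score ordering

Neither the constant nor the restriction to one root cause can be improved. In both examples below the feature maps are the identity.

**Example 1 (The constant $n-1$ is optimal).** On any polytree, let the variables be independent standard exponentials, so that $S(x_i)=x_i$ and every sample is typical. Corrupt $X_r$ to be uniform on $[0,\eta]$. Then

$$
\tilde P(D\ge t)\ge1-(1-e^{-t-\eta})^{n-1}.
$$

After multiplication by $e^t$, the right side tends to $(n-1)e^{-\eta}$ as $t\to\infty$, and $\eta>0$ is arbitrary.

**Example 2 (Two root causes).** Let $X_3:=X_1+X_2+N$, where $X_1,X_2,N$ are independent standard exponentials. Independence gives

$$
P(X_3\ge x_3)\ge P(X_1\ge x_1)\,P(X_2+N\ge x_3-x_1).
$$

Hence $(x_1,x_3)$ is typical, and by symmetry so is $(x_2,x_3)$. Now shift both $X_1$ and $X_2$ by $s$. For fixed noise values their scores are $s+O(1)$, while

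$$
S(X_3)=X_3-\log(1+X_3+X_3^2/2)=2s-O(\log s).
$$

As $s\to\infty$, the variable $X_3$ ranks first and $\Delta_1\to\infty$, although its mechanism is normal.

We next consider the second form of typicality in [1]. Write

$$
\Gamma_m(t):=e^{-t}\sum_{l=0}^{m-1}\frac{t^l}{l!}
$$

for the probability that a sum of $m$ independent standard exponentials is at least $t$. If the $m$ parents of node $i$ have scores summing to $s$, their joint score is $S(pa_i):=-\log\Gamma_m(s)\le s$. It is zero if there are no parents.

**Definition 2 (Parent typicality [1]).** A sample is *parent typical* if $S(x_i\mid pa_i)\ge|S(x_i)-S(pa_i)|_+$ for all $i$.

Under this condition small increases in score can accumulate along a path. The next result gives the exact worst case.

**Proposition 2 (Sharp bound under parent typicality).** *In a polytree, for every $t>0$,*

$$
\tilde P(D\ge t\text{ and the sample is parent typical})\le\Gamma_{n-1}(t).
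$$

*Conversely, there are chains $X_1\to\dots\to X_n$, with mechanisms that have densities and samples that are almost surely parent typical, for which*

$$
\tilde P\big(H_0^{\text{top-}(n-1)}\text{ is true and }\Delta_{n-1}\ge t\big)
$$

*is arbitrarily close to $\Gamma_{n-1}(t)$.*

The proof is in Appendix A. For a chain of three nodes, $\Gamma_2(t)=(1+t)e^{-t}$ exceeds $n\,d_{\max}e^{-t}=3e^{-t}$ whenever $t>2$. So the theorem of [1] cannot be derived from Definition 2 alone. Haghighat and Janzing [8] note a related failure of local conditions to compose along a chain, for explanation scores.

### 3.4 Beyond polytrees and typicality

The tree structure entered the proof of Theorem 1 only through Eq. 5. The theorem therefore holds in any directed acyclic graph in which *every directed path from an ancestor of $r$ to a descendant of $r$ passes through $r$*. This includes every graph in which the root cause has no parents.

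To see this, fix a descendant $i$. Let $A$ consist of $r$ and its ancestors. Let $B$ consist of $i$ and the nodes with a directed path to $i$ that avoids $r$. These sets are disjoint by assumption. Parents of nodes in $A$ lie in $A$, and parents of nodes in $B$ lie in $B\cup\{r\}$. Hence Eq. 5 holds for the marginal distribution of $(X_A,X_B)$, which is all the proof requires. For confounded examples in which a descendant far outscores the root cause, see [4, 5].

The same comparison needs no typicality if the fault favours more extreme values.

**Proposition 3 (Monotone faults need no typicality).** *Let the graph be a polytree, or satisfy the path condition above. Suppose that $\tilde P(X_r)$ has density $w(\tau_r(x_r))$ with respect to $P(X_r)$, where $w$ is non-decreasing. Then $\tilde P(D\ge t)\le(n-1)e^{-t}$ for every $t>0$.*

The proof, also in Appendix A, averages the tail inequality of [2, Lemma 3] over thresholds. It covers, for example, an upward mean shift of a Gaussian $X_r$ with $\tau_r$ the identity. The downstream mechanisms and the other feature maps may be arbitrary.

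## 4 Conclusion

In a polytree, a fault leaves unchanged both the distribution of each non-descendant and the distribution of each descendant given the root cause. This yields $n-1$ valid $p$-values, and one union bound over them proves the guarantee for SCORE ORDERING with the optimal constant. As in [1], the guarantee concerns population scores, so the error of estimating them must be accounted for separately.

## References

[1] W. R. Orchard, N. Okati, S. H. Garrido Mejia, P. Blöbaum and D. Janzing. Root cause analysis of outliers with missing structural knowledge. *NeurIPS*, 2025. arXiv:2406.05014.

[2] D. Janzing, K. Budhathoki, L. Minorics and P. Blöbaum. Causal structure based root cause analysis of outliers. arXiv:1912.02724, 2019.

[3] K. Budhathoki, L. Minorics, P. Blöbaum and D. Janzing. Causal structure-based root cause analysis of outliers. *ICML*, 2022.

[4] J. Li, B. B. Chu, I. F. Scheller, J. Gagneur and M. H. Maathuis. Root cause discovery via permutations and Cholesky decomposition. *Journal of the Royal Statistical Society, Series B*, 2025. doi:10.1093/jrsssb/qkaf066.

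[5] A. Ebtekar, Y. Wang and D. Janzing. Toward universal laws of outlier propagation. *UAI*, 2025. arXiv:2502.08593.

[6] W. R. Orchard, P. M. Faller and D. Janzing. Falsifying causal graphs with outlier events. *UAI*, 2026. arXiv:2607.12145.

[7] L. Pham. Graph-free root cause analysis. arXiv:2601.21359, 2026.

[8] A. Haghighat and D. Janzing. Formalizing and falsifying causal pathways of rare events. arXiv:2605.31254, 2026.

[9] J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2000.

## A Proofs of the supplementary results

Throughout, $C_i:=S(X_i\mid PA_i)$, and $E_1,\dots,E_n$ are independent standard exponentials.

### A.1 Sums and maxima of conditional scores

**Lemma 4 (Fisher and Tippett bounds).** *In any directed acyclic graph, for $t>0$,*

$$
\tilde P\Big(\sum_{i\ne r}C_i\ge t\Big)\le\Gamma_{n-1}(t),\qquad
\tilde P\Big(\max_{i\ne r}C_i\ge t\Big)\le1-(1-e^{-t})^{n-1}.
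$$

*Proof.* Number the nodes in topological order and take the $E_i$ independent of the sample. In either event, replace the $C_i$ by the $E_i$ one at a time, from last to first. At step $i$, condition on $X_1,\dots,X_{i-1}$ and on the $E_j$ with $j>i$, which fixes all the other terms. By Eq. 3, $C_i$ is then stochastically dominated by $E_i$. Both events are increasing in each term, so no replacement lowers their probability. After the last replacement the probabilities equal the stated bounds. ∎

These bounds appear in [1] under a continuity assumption. On parent typical samples the jumps $|S(x_i)-S(pa_i)|_+$ are at most $C_i$, so the lemma also recovers the guarantees given there for a known graph. We claim no simplification of those results.

### A.2 Proof of Proposition 2

*Upper bound.* If $D\ge t$ then $S(X_r)$ is finite, and the $C_i$ with $i\neq r$ are almost surely finite by Eq. 3. On a parent typical sample, induction in topological order shows that all marginal scores are finite and that

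$$
S(X_i)\le C_i+\sum_{j\text{ parent of }i}S(X_j)\qquad(i\ne r).
$$

Substitute this inequality into itself repeatedly, leaving $S(X_r)$ unexpanded. No node is reached twice, because a polytree has at most one directed path between two nodes. Hence $S(X_i)\le S(X_r)+\sum_{j\ne r}C_j$ for every $i$. This says $D\le\sum_{j\neq r}C_j$, and Lemma 4 applies.

*Lower bound.* Fix $\varepsilon\in(0,1)$ and let every feature map be the absolute value. Using an independent coin, set $X_1:=E_1$ with probability $\varepsilon$, and $X_1:=-E_1$ otherwise. For $i\ge2$ set

$$
X_i:=\begin{cases}X_{i-1}+E_i&\text{if }X_{i-1}>0,\\-E_i&\text{otherwise.}\end{cases}
$$

All mechanisms have densities. Since $P(|X_i|\ge z)=(1-\varepsilon)e^{-z}+\varepsilon\,\Gamma_i(z)$ for $z\ge0$, we have

$$
S(x_i)=|x_i|-h_i(|x_i|),\qquad h_i(z):=\log\Big(1+\varepsilon\sum_{l=1}^{i-1}\frac{z^l}{l!}\Big).
$$

The function $h_i(z)$ is non-negative, and non-decreasing in both $i$ and $z$.

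Parent typicality is trivial at node 1. If $x_{i-1}\le0$, then $S(x_i\mid x_{i-1})=|x_i|\ge S(x_i)$. If $x_{i-1}>0$, then almost surely $x_i>x_{i-1}$. In that case $h_i(x_i)\ge h_{i-1}(x_{i-1})$, so

$$
S(x_i\mid x_{i-1})=x_i-x_{i-1}\ge|S(x_i)-S(x_{i-1})|_+.
$$

The sample is therefore almost surely parent typical, whatever distribution $X_1$ is drawn from.

Now corrupt the first mechanism to $X_1:=E_1$. Then $X_i=E_1+\dots+E_i$ for every $\varepsilon$, and $S(X_i)\to X_i$ as $\varepsilon\to0$. Almost surely, the root cause ranks last for all small $\varepsilon$, and $\Delta_{n-1}\to E_2+\dots+E_n$. This limit has no atom at $t$, so by dominated convergence the probability in the proposition tends to $\Gamma_{n-1}(t)$. ∎

### A.3 Proof of Proposition 3

Let $F_i:=\{S(X_i)-S(X_r)\ge t\}$. By the union bound it suffices to show that $\tilde P(F_i)\le e^{-t}$ for each $i\ne r$. For a non-descendant this follows from Eq. 3, as its distribution is unchanged.

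For a descendant, Eq. 5 shows that $\tilde P(X_r,X_i)$ has density $W:=w(\tau_r(X_r))$ with respect to $P(X_r,X_i)$. Put $U_\lambda:=\{W>\lambda\}$ for $\lambda>0$. Since $w$ is non-decreasing, $w(\tau_r(x_r))>\lambda$ implies $\{\tau_r(X_r)\ge\tau_r(x_r)\}\subseteq U_\lambda$. Thus $S(X_r)\ge-\log P(U_\lambda)$ on $U_\lambda$. When $P(U_\lambda)>0$, Eq. 3 gives

$$
P(F_i\cap U_\lambda)\le P\big(S(X_i)\ge t-\log P(U_\lambda)\big)\le e^{-t}P(U_\lambda),
$$

and the resulting bound is trivial when $P(U_\lambda)=0$. Integrating over $\lambda$,

$$
\tilde P(F_i)=\int_0^\infty P(F_i\cap U_\lambda)\,d\lambda\le e^{-t}\int_0^\infty P(U_\lambda)\,d\lambda=e^{-t}\,\mathbb E_P[W]=e^{-t}.\qquad∎
$$
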